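# CONSISTENCY IN EVERY BASIS FOR BAYESIAN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which true solutions a series prior recovers in an ill-posed linear problem when nothing is assumed about its basis. For Gaussian, Laplace, Student, Cauchy and similar coefficients, the posterior is consistent in every basis if and only if the truth has finite Onsager–Machlup functional. At every other truth, in a generic basis, it escapes to infinity along a subsequence. The positive half comes from a contraction lemma that needs no tests, small ball estimates, moments or link conditions. We then show that some prior, of whatever form, is consistent in every basis on a given space of truths if and only if that space lies in the range of a Hilbert–Schmidt operator. For Sobolev spaces in dimension $d$ this means $s>d/2$.

## 1. Introduction

In a linear inverse problem one recovers an element $u$ of a Hilbert space $H_1$ from a noisy version of its image under a bounded operator $G:H_1\to H_2$. We study the model

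$$y=Gu+\frac1{\sqrt n}Z,\tag{1}$$

where $Z$ is white noise on $H_2$. We call $G$ *ill-posed* if it is injective and its inverse is unbounded. The Bayesian solution puts a prior $\mu$ on $u$ and reports the posterior $\mu_n^y$ (see [18]). When the data come from a fixed $u_0$, one wants $\mu_n^y$ to concentrate at $u_0$ as $n\to\infty$.

The usual priors are laws of random series $\sum_k\sigma_k\xi_k\varphi_k$. The orthonormal basis $\{\varphi_k\}$ is chosen to describe the unknown, and it need not be related to $G$. Contraction theorems nevertheless assume such a relation. Madhuresh, Vadlamani and Apte [14] made the basis itself the variable: they identified the space of bases with the unitary group and obtained rates for Gaussian priors on a dense subset of it. This raises two questions. At which truths is a given prior consistent in *every* basis? How much can be gained by choosing a different prior?

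Theorem 3.2 answers the first question when the $\xi_k$ are scale mixtures of normal variables. Suppose their density $f$ satisfies $\log(f(0)/f(x))\asymp|x|^p$ near $0$. Then the posterior is consistent at $u_0$ in every basis exactly when

$$\sum_k\left|\frac{\langle u_0,\varphi_k\rangle}{\sigma_k}\right|^p<\infty .$$

If the sum diverges, the bases that give consistency form a meagre set. The criterion depends on the peak of $f$ and not on its tails. With the same scales, Cauchy and Gaussian priors recover the same truths in every basis, while Laplace priors recover strictly fewer.

Theorem 3.5 answers the second question for arbitrary priors. If any prior is consistent in every basis on a dense separable Banach space of truths, then so is a Gaussian prior, and this happens exactly under a Hilbert–Schmidt condition.

In section 2 we give the definitions, discuss earlier work and prove the contraction lemma, Lemma 2.3. Section 3 contains the two theorems. In section 4 we derive rates. In particular, at the truths described above, Student priors with finite variance contract at exactly the conjugate Gaussian rate, whatever the operator.

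## 2. Consistency and contraction in an arbitrary basis

### 2.1. Basic setup

The spaces $H_1,H_2$ are real, separable and infinite dimensional, and priors are Borel probability measures on $H_1$. White noise is a jointly measurable centred Gaussian process $\langle Z,b\rangle$, $b\in H_2$, whose covariance is the inner product. If $\Lambda:H_2\to H_1$ is Hilbert–Schmidt, then $\Lambda Z$ is a random element of $H_1$.

For a bounded operator $A:H_1\to H_2$ and $a\in H_2$, put

$$\ell_{A,a}(u)=\exp\Big(\langle Z,Au-a\rangle-\tfrac12\|Au-a\|^2\Big),\qquad \Pi_{A,a}(B)=\frac{\int_B\ell_{A,a}\,d\mu}{\int\ell_{A,a}\,d\mu}.$$

This is the posterior in the model $Au+Z$ at the data $a+Z$. Under the truth $u_0$ we have $\mu_n^y=\Pi_{A,a}$ with $A=\sqrt n\,G$ and $a=Au_0$. We write $\mathbb E_{u_0}$ for the corresponding expectation.

**Lemma 2.1.** *For any prior, if $A_ju-a_j\to Au-a$ for every $u$, then $\Pi_{A_j,a_j}\to\Pi_{A,a}$ in total variation, in probability.*

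*Proof.* Write $\ell_j,\ell$ for the likelihoods. For each $u$ we have $\ell_j(u)\to\ell(u)$ in probability, and all these variables have mean one. Scheffé's lemma gives $\mathbb E|\ell_j(u)-\ell(u)|\to0$, and dominated convergence gives $\mathbb E\int|\ell_j-\ell|\,d\mu\to0$. The distance between the posteriors is at most $2\int|\ell_j-\ell|\,d\mu\big/\int\ell\,d\mu$, and the denominator is almost surely positive. □

### 2.2. Consistency and rates in infinite dimensions

The posterior is *consistent* at $u_0$ if $\mathbb E_{u_0}\mu_n^y\{\|u-u_0\|>\epsilon\}\to0$ for every $\epsilon>0$. It *contracts at rate* $\epsilon_n$ if this holds with $M_n\epsilon_n$ in place of $\epsilon$ whenever $M_n\to\infty$. We say that it *escapes* at $u_0$ if

$$\limsup_{n\to\infty}\mathbb E_{u_0}\mu_n^y\{\|u\|>L\}=1\qquad\text{for every }L.$$

Let $\{e_i,\rho_i^2\}$ denote the eigenpairs of $G^*G$ when they exist. In [12] the prior is Gaussian and $\varphi_k=e_k$. The papers [2, 3, 9] replace this by norm equivalences linking the operator to the prior. Ray [15] treats nonconjugate priors by testing, assuming that each $\varphi_k$ is a finite combination of the $e_i$. In [14] this is relaxed to $\sum_i\langle\varphi_k,e_i\rangle^2/\rho_i^2<\infty$ together with a growth bound. The approach of [11] transfers a rate for $Gu$ through a modulus of continuity. As explained in [1], testing arguments need exponentially small prior tails, and heavy-tailed priors are analysed there coordinatewise, with $\varphi_k=e_k$.

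For a Gaussian prior and a truth in its Cameron–Martin space, consistency for every injective $G$ follows from the classical convergence of Tikhonov regularisation. We claim no novelty for that case. It is remarked without proof in [13] that Gaussian priors are consistent for all injective $G$. Theorem 3.2 shows that this is true only on the Cameron–Martin space.

On the negative side, the use of Baire category for inconsistency is due to Freedman [8], who varies the prior freely. Here the prior is only rotated. Vollmer [19] constructs an inconsistent prior with strongly dependent components. Ritov et al. [16] exploit linear functionals that are small under the prior but large at the truth to show that Bayes estimators of functionals can be biased. Claim 3.6 uses a related idea.

### 2.3. Contraction lemma

**Assumption 2.2.** The prior $\mu$ is the law of an almost surely convergent series $\xi=\sum_k\sigma_k\xi_k\varphi_k$. Here $\{\varphi_k\}$ is an orthonormal basis, $\sigma_k>0$, and the $\xi_k$ are i.i.d. with a bounded density

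$$f(x)=\mathbb E\big[(2\pi s)^{-1/2}e^{-x^2/2s}\big]$$

for some random variable $s>0$.

Such an $f$ is continuous, positive, even and strictly decreasing on $[0,\infty)$. Examples are the Student and symmetric stable densities, and those proportional to $e^{-|x|^p}$ with $0<p\le2$ (see [7]). Define

$$V(x)=\log\frac{f(0)}{f(x)},\qquad I(u)=\sum_kV\Big(\frac{\langle u,\varphi_k\rangle}{\sigma_k}\Big)\in[0,\infty].$$

We call $I$ the Onsager–Machlup functional of $\mu$ (cf. [5]). Only this formula for it will be used.

**Lemma 2.3** (Contraction lemma). *Let Assumption 2.2 hold. Let $G$ be any bounded operator, $\Lambda:H_2\to H_1$ any Hilbert–Schmidt operator, and $|\cdot|$ any continuous seminorm on $H_1$. Then for all $n$, all $r>0$, and all $u_0,h\in H_1$ with $I(h)<\infty$,*

$$\mathbb E_{u_0}\mu_n^y\{|u-h|>7r\}\le5\,e^{I(h)+\frac n2\|G(u_0-h)\|^2}\;\mathbb P\Big(\big|\xi-\Lambda\big(G\xi+n^{-1/2}Z\big)\big|>r\Big)^{1/2},\tag{2}$$

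*where $\xi\sim\mu$ is independent of $Z$.*

**Remark 2.4.** Take $h=u_0$. The lemma says that at a fixed truth with $I(u_0)<\infty$, the posterior contracts as fast as any linear method recovers a random draw from the prior. By monotone convergence, (2) extends to increasing limits of continuous seminorms, such as the supremum norm on $L^2$.

We use three known inequalities.

- **Hargé [10].** If $\gamma$ is a centred Gaussian measure on $\mathbb R^m$, $K\ge0$ is bounded, even and log-concave, and $g\ge0$ is convex, then $\int gK\,d\gamma\le\int g\,d\gamma\int K\,d\gamma$.
- **Anderson [4].** The centred Gaussian measure of a symmetric convex set does not increase when the covariance increases.
- **Harris (see [6]).** If $s$ has independent coordinates, $g_1$ is bounded and coordinatewise nondecreasing, and $g_2$ is bounded and coordinatewise nonincreasing, then $\mathbb E[g_1(s)g_2(s)]\le\mathbb Eg_1(s)\,\mathbb Eg_2(s)$.

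Combining the last two to pass from Gaussian measures to products of mixtures is an idea of [7]. These tools apply here because of the following observation. At the truth $0$, the joint law of a posterior draw and its residual is the law of $(\xi,Z)$ multiplied by an even log-concave function, even when the prior is not log-concave.

*Proof of Lemma 2.3.* Put $A=\sqrt n\,G$ and $a=Au_0$, and rescale $\Lambda$ so that the error in (2) is $\xi-\Lambda(A\xi+Z)$. We first take $H_1=H_2=\mathbb R^d$ and allow $a$ to be any vector.

Let $\nu$ be the law of $(\xi,Z)$ on $\mathbb R^{2d}$ and $F$ its density. For $v=(x,w)$ put

$$Sv=Ax+w,\qquad N(v)=|x-\Lambda Sv|.$$

Then $N$ is a seminorm. Define

$$v_0=(h,a-Ah),\qquad J=I(h)+\tfrac12\|a-Ah\|^2,\qquad \beta=\nu(N>r),\qquad B=\{N>4r\}.$$

Note that $Sv_0=a$. Finally, let

$$q(z)=\int F(x,z-Ax)\,dx,\qquad q_B(z)=\int(1_BF)(x,z-Ax)\,dx .$$

Thus $q$ is the density of $A\xi+Z$, and

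$$\Pi_{A,a}\{x:|x-\Lambda(a+Z)|>4r\}=\frac{q_B(Z+a)}{q(Z+a)}.\tag{3}$$

We compare both the numerator and the denominator with $q(Z)$.

**Claim 2.5.** *For all $v$ and $z$,*

$$F(v+v_0)F(v-v_0)\ge e^{-2J}F(v)^2,\qquad q(z+a)\,q(z-a)\ge e^{-2J}q(z)^2.$$

*Proof.* The function $t\mapsto f(\sqrt t)/f(0)$ is a Laplace transform, hence log-convex. So $V(x)=\chi(x^2)$ with $\chi$ concave and $\chi(0)=0$. Such a $\chi$ is subadditive, and therefore

$$V(x+t)+V(x-t)\le2\chi(x^2+t^2)\le2V(x)+2V(t).\tag{4}$$

The same inequality holds for the potential $x^2/2$ of the noise coordinates. Summing over all $2d$ coordinates gives the first assertion. Since $q(z\pm a)=\int F\big((x,z-Ax)\pm v_0\big)\,dx$, the second follows by Cauchy–Schwarz. □

**Claim 2.6.** *We have*

$$\mathbb E\,\frac{q(Z-a)}{q(Z)}\le1,\qquad \mathbb E\,\frac{q_B(Z+a)}{q(Z)}\le11\beta .$$

*Proof.* Let $q_0$ be the density of $Z$. The function

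$$\frac{q(z)}{q_0(z)}=\int e^{\langle z,Ax\rangle-\|Ax\|^2/2}\,d\mu(x)$$

is finite, even and log-convex. Hence $K(v)=(q_0/q)(Sv)$ is even and log-concave, and so bounded by $K(0)$. Moreover $\int K\,d\nu=\int q_0=1$. The substitution $w=z+a-Ax$ gives

$$\mathbb E\,\frac{q_B(Z+a)}{q(Z)}=\int_BK(v-v_0)\,d\nu(v).\tag{5}$$

In the same way, $\mathbb E[q(Z-a)/q(Z)]=\int K(v+v_0)\,d\nu(v)$.

By Assumption 2.2, $\nu=\mathbb E\gamma_s$. Here $s=(s_1,\dots,s_d)$ has independent coordinates, and $\gamma_s$ is the centred Gaussian measure with covariance $\operatorname{diag}(\sigma_1^2s_1,\dots,\sigma_d^2s_d,1,\dots,1)$. Put $c(s)=\int K\,d\gamma_s$, so that $\mathbb Ec(s)=1$.

For every log-convex function $\Phi$ we have

$$\int\Phi(v)K(v-v_0)\,d\gamma_s(v)\le c(s)\int\Phi\,d\gamma_s .\tag{6}$$

To see this, write $\gamma_s$ also for the density and put $g(v)=\Phi(v+v_0)\gamma_s(v+v_0)/\gamma_s(v)$. The left side of (6) is $\int gK\,d\gamma_s$, and $\int g\,d\gamma_s=\int\Phi\,d\gamma_s$. The ratio of densities is the exponential of an affine function, so $g$ is log-convex and hence convex. Hargé's inequality gives (6). Taking $\Phi=1$, replacing $v_0$ by $-v_0$ and averaging over $s$ proves the first assertion.

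For the second we may assume $N\not\equiv0$. For each $s$ we find a log-convex $\Phi\ge1_B$ with

$$\int\Phi\,d\gamma_s\le11\,\gamma_s(N>r).\tag{7}$$

Let $m=\int N\,d\gamma_s$, and let $\tau^2$ be the largest $\gamma_s$-variance of a linear functional dominated by $N$. Then $m\ge\tau\sqrt{2/\pi}$. Gaussian concentration gives $\operatorname{Var}N\le\tau^2$ and $\int e^{\lambda(N-m)}d\gamma_s\le e^{\lambda^2\tau^2/2}$.

If $r\le m/2$, take $\Phi=1$. The Paley–Zygmund inequality gives

$$\gamma_s(N>r)\ge\frac{m^2}{4(m^2+\tau^2)}\ge\frac1{4+2\pi}>\frac1{11}.$$

If $r>m/2$, take $\Phi=e^{\lambda(N-4r)}$ with $\lambda=2r/\tau^2$, and put $t=r/\tau$. Then $\int\Phi\,d\gamma_s\le e^{-2t^2}$. On the other hand, $\gamma_s(N>r)$ is at least the probability that a standard normal variable exceeds $t$ in absolute value. That probability is at least $\sqrt{2/\pi}\,e^{-(t+1)^2/2}\ge e^{-t^2}/4$. This proves (7).

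By (6) and (7), the quantity (5) is at most $11\,\mathbb E[c(s)\gamma_s(N>r)]$. Anderson's inequality, applied to the superlevel sets of $K$ and to $\{N\le r\}$, shows that $c(s)$ is nonincreasing and $\gamma_s(N>r)$ is nondecreasing in each $s_k$. Harris' inequality now gives the bound $11\,\mathbb Ec(s)\,\mathbb E\gamma_s(N>r)=11\beta$. □

We return to the lemma. The ratio (3) lies in $[0,1]$, so it is at most its square root. Cauchy–Schwarz and the two claims give

$$\mathbb E\,\frac{q_B(Z+a)}{q(Z+a)}\le\Big(\mathbb E\,\frac{q_B(Z+a)}{q(Z)}\;\mathbb E\,\frac{q(Z)}{q(Z+a)}\Big)^{1/2}\le\Big(11\beta\,e^{2J}\,\mathbb E\,\frac{q(Z-a)}{q(Z)}\Big)^{1/2}\le e^J\sqrt{11\beta}.$$

Next,

$$|x-h|\le|x-\Lambda(a+Z)|+N(v_0)+N(0,Z).$$

Anderson's inequality gives $\mathbb P(N(0,Z)>r)\le\beta$. To bound $N(v_0)$ we may assume $5e^J\sqrt\beta<1$, since otherwise (2) is trivial. Let $D=\{N\le r\}$. By symmetry, Cauchy–Schwarz and Claim 2.5,

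$$\nu(D+v_0)=\sqrt{\nu(D+v_0)\,\nu(D-v_0)}\ge e^{-J}(1-\beta)>\beta .$$

So $D+v_0$ meets $D$, which gives $N(v_0)\le2r$. Altogether,

$$\mathbb E\,\Pi_{A,a}\{|x-h|>7r\}\le e^J\sqrt{11\beta}+\beta\le5e^J\sqrt\beta .$$

We now pass to infinite dimensions. Let $P_d$ be the projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_d\}$, and let $Q_d$ be orthogonal projections of rank $d$ in $H_2$ that increase to the identity. Put

$$A_d=Q_dAP_d,\qquad a_d=Q_da,\qquad\Lambda_d=P_d\Lambda Q_d.\tag{8}$$

Under $\Pi_{A_d,a_d}$, the vector $P_du$ follows a posterior of the kind just treated. Apply the finite dimensional bound with centre $P_dh$ and with some $r'>r$.

The exponents converge to $J$. Since $\Lambda_d\to\Lambda$ in Hilbert–Schmidt norm, the errors $P_d\xi-\Lambda_d(A_d\xi+Z)$ converge in probability to $\xi-\Lambda(A\xi+Z)$. So the upper limit of the right sides is at most the right side of (2). By Lemma 2.1 and Fatou's lemma, the lower limit of the left sides is at least $\mathbb E\,\Pi_{A,a}\{|u-h|>7r'\}$. Letting $r'\downarrow r$ completes the proof. □

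## 3. The space of bases

Every orthonormal basis is $\{T\varphi_k\}$ for a unique $T$ in the group $U(H_1)$ of unitary operators. Expanding the prior and the truth in this basis, with unchanged coefficients, is isometrically the same as keeping both fixed and replacing $G$ by $GT$. We use the second description.

As in [14], $U(H_1)$ carries the strong operator topology, in which it is a Polish space. Every neighbourhood of $T_0$ contains, for some $m$, all $T$ that agree with $T_0$ on $\varphi_1,\dots,\varphi_m$. Priors in this section do not depend on $n$.

### 3.1. Series priors

**Assumption 3.1.** For some $0<p\le2$, $V(x)\asymp|x|^p$ as $x\to0$.

We have $p=2$ for Gaussian, Student (including Cauchy) and symmetric stable coefficients, and $p=1$ for Laplace coefficients. For $f\propto e^{-|x|^p}$ the exponent is $p$ itself. Under this assumption,

$$\mathcal D_\mu:=\{I<\infty\}=\Big\{u:\sum_k|\langle u,\varphi_k\rangle/\sigma_k|^p<\infty\Big\}.$$

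**Theorem 3.2.** *Let Assumptions 2.2 and 3.1 hold.*

*(i) If $u_0\in\mathcal D_\mu$, the posterior is consistent at $u_0$ for every bounded injective operator.*

*(ii) If $u_0\notin\mathcal D_\mu$ and $G$ is any ill-posed operator, the posterior for $GT$ escapes at $u_0$ for all $T$ in a dense $G_\delta$ subset of $U(H_1)$.*

*Proof of (i).* If $G$ is injective, the range of $G^*$ is dense, so it contains an orthonormal basis $\theta_i=G^*b_i$. Let $\Lambda y=\sum_{i\le k}\langle y,b_i\rangle\theta_i$. Then $\Lambda G$ is the projection onto $\operatorname{span}\{\theta_1,\dots,\theta_k\}$. The error in (2) has norm at most $\|\xi-\Lambda G\xi\|+n^{-1/2}\|\Lambda Z\|$. Apply (2) with $h=u_0$, let $n\to\infty$, and then let $k\to\infty$. □

For the negative results, fix an ill-posed $G$ and any prior. For $L\in\mathbb N$, call an operator *$L$-bad at $u_0$* if its posterior satisfies

$$\mathbb E_{u_0}\mu_n^y\{\|u\|>L\}>1-1/L\qquad\text{for some }n\ge L.$$

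Let $\mathcal W_L$ be the set of pairs $(T,u_0)$ such that $GT$ is $L$-bad at $u_0$. By Lemma 2.1 it is open in $U(H_1)\times H_1$. The posterior escapes on $\bigcap_L\mathcal W_L$. By Baire's theorem, only density has to be proved. The next claim reduces this to operators of finite rank.

**Claim 3.3.** *Let $P_E$ be the orthogonal projection onto a finite dimensional subspace $E$. If $GT_0P_E$ is $L$-bad at $u_0$, then $(T,u_0)\in\mathcal W_L$ for some $T$ that agrees with $T_0$ on $E$.*

*Proof.* The operator $G_0=GT_0$ is injective and not bounded below. So the spectral subspace of $G_0^*G_0$ for $[0,j^{-2}]$ is infinite dimensional, and so is its intersection with $E^\perp$. Fix an orthonormal basis of $E^\perp$. Let $W_j$ be a unitary operator that is the identity on $E$ and maps the first $j$ vectors of this basis into that intersection. Then $G_0W_j\to G_0P_E$ strongly. By Lemma 2.1, $T=T_0W_j$ works for large $j$. □

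*Proof of Theorem 3.2 (ii).* Fix $T_0$, $m$ and $L$, and put $G_0=GT_0$. By Claim 3.3 it suffices to find a finite dimensional $E$ containing $\varphi_1,\dots,\varphi_m$ such that $G_0P_E$ is $L$-bad at $u_0$. We leave unobserved a direction along which a block of coefficients of $u_0$ can be exchanged for one large coefficient.

Put $z_k=\langle u_0,\varphi_k\rangle/\sigma_k$ and $b=2(L+\|u_0\|)$. For an integer $M$ and a set $\mathcal K\subset\{m+2,\dots,M\}$ to be chosen, let

$$v=b\,\varphi_{m+1}-\sum_{k\in\mathcal K}\sigma_kz_k\varphi_k .$$

Let $E$ be the orthogonal complement of $v$ in $P_MH_1$. It contains $\varphi_1,\dots,\varphi_m$. Write $P_M(u-u_0)=x+tv$ with $x\in E$ and $t\in\mathbb R$. If $|t|>1/2$, then $\|u-u_0\|>b/2$, and hence $\|u\|>L$.

Let $f_M$ be the density of $P_M\xi$. For a Borel set $B\subset\mathbb R$ put $\Psi_B(x)=\int_Bf_M(P_Mu_0+x+tv)\,dt$. The factor of the integrand with index $m+1$ is a translate of a fixed integrable function of $t$, and the other factors are bounded and continuous. So $\Psi_B$ is bounded and continuous.

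After rescaling $x$, the posterior probability of $\{t\in B\}$ for the operator $G_0P_E$ is proportional to

$$\int_E\Psi_B(x/\sqrt n)\exp\Big(\langle Z,G_0x\rangle-\tfrac12\|G_0x\|^2\Big)\,dx .$$

The exponential is integrable because $G_0$ is injective. Hence this probability converges almost surely to $\Psi_B(0)/\Psi_{\mathbb R}(0)$. The limiting density of $t$ is proportional to $w(t)\,g(1-t)$, where

$$w(t)=f\Big(z_{m+1}+\frac{tb}{\sigma_{m+1}}\Big),\qquad g(t)=\exp\Big(-\sum_{k\in\mathcal K}V(tz_k)\Big).$$

Comparing $|t|\le1/2$ with $1/2\le t\le1$, we obtain

$$\lim_n\mathbb E_{u_0}\mu_n^y\{|t|\le\tfrac12\}\le\frac{\max_{[-1,1]}w}{\min_{[-1,1]}w}\cdot\frac{\int_{1/2}^{3/2}g}{\int_0^{1/2}g}.$$

The first factor does not depend on $\mathcal K$ or $M$. It remains to make the second arbitrarily small.

If $(z_k)$ is unbounded, take $\mathcal K=\{M\}$ with $|z_M|$ large. The second factor is then $\int_{|z_M|/2}^{3|z_M|/2}f\big/\int_0^{|z_M|/2}f$, which tends to $0$ as $|z_M|\to\infty$.

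If $(z_k)$ is bounded, there are $c_1,c_2>0$ such that $c_1|x|^p\le V(x)\le c_2|x|^p$ for $|x|\le\sup_k|z_k|$. Take $\mathcal K=\{m+2,\dots,M\}$. Since $u_0\notin\mathcal D_\mu$, the sum $\Sigma=\sum_{k\in\mathcal K}|z_k|^p$ tends to infinity with $M$. Fix $0<\eta<1/2$ with $c_2\eta^p<c_12^{-p}$. As $g$ is nonincreasing on $[0,\infty)$, the second factor is at most

$$\frac{g(1/2)}{\eta\,g(\eta)}\le\eta^{-1}\exp\big(-(c_12^{-p}-c_2\eta^p)\Sigma\big)\longrightarrow0.\qquad\square$$

**Remark 3.4.** Since the $\xi_k$ almost surely do not tend to zero, $\mu(\mathcal D_\mu)=0$. Doob's theorem gives consistency at $\mu$-almost every truth in each fixed basis. Theorem 3.2 shows that $\mu$-almost every truth is missed in a generic basis.

For $\sigma_k\asymp k^{-1/2-\delta}$ and $p=2$, the set $\mathcal D_\mu$ is the Sobolev space of order $\delta+1/2$ in the basis $\{\varphi_k\}$. At any rougher truth the good bases form a meagre set, even when they are dense.

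### 3.2. Arbitrary priors

**Theorem 3.5.** *Let $G$ be ill-posed, and let $X$ be a separable Banach space that is continuously and densely embedded in $H_1$. The following are equivalent.*

*(a) Some prior is consistent at every $u_0\in X$ for every operator $GT$, $T\in U(H_1)$.*

*(b) $X$ is contained in the range of a Hilbert–Schmidt operator on $H_1$.*

*(c) Some Gaussian prior is consistent at every $u_0\in X$ for every bounded injective operator.*

*If (b) fails, then for every prior with full support, the posterior for $GT$ escapes at $u_0$ for all $(T,u_0)$ in a dense $G_\delta$ subset of $U(H_1)\times X$.*

For $\theta\in H_1$ write $\|\theta\|_{X^*}=\sup\{\langle\theta,x\rangle:\|x\|_X\le1\}$. The main step is the following claim, in which $\{\varphi_k\}$ is any fixed orthonormal basis.

**Claim 3.6.** *Let $\mu$ have full support, and let $X_0$ be a dense linear subspace of $X$. Suppose that $\theta_j\in H_1$ satisfy $\|\theta_j\|_{X^*}\to\infty$, while $\langle\theta_j,\cdot\rangle\to0$ both in $\mu$-probability and pointwise on $X_0$. Then each $\mathcal W_L\cap(U(H_1)\times X)$ is dense in $U(H_1)\times X$.*

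*Proof.* Fix $T_0$, $m$, $u_*\in X_0$ and $\epsilon>0$. We construct a truth within $2\epsilon$ of $u_*$ in $X$ that produces the same data as a distant draw from the prior.

Since $X_0$ is dense in $H_1$, there is a linear map $\iota:P_mH_1\to X_0$ with $P_m\iota=\mathrm{Id}$. Put

$$\psi=\varphi_{m+1},\qquad\psi_j=\psi+\theta_j,\qquad E_j=P_mH_1+\mathbb R\psi_j .$$

For large $j$ choose $x_j'\in X$ with $\langle\theta_j,x_j'\rangle=1$ and $\|x_j'\|_X\to0$. Then $x_j=x_j'-\iota P_mx_j'$ satisfies $P_mx_j=0$ and $\|x_j\|_X\to0$. Also $\langle\psi_j,x_j\rangle\to1$, because $\langle\theta_j,\cdot\rangle$ tends to zero on the finite dimensional range of $\iota$. After normalising we may assume $\langle\psi_j,x_j\rangle=1$.

For $u\in H_1$ define

$$\omega(u)=u_*+\iota P_m(u-u_*)\in X_0,\qquad\omega_j(u)=\omega(u)+\langle\psi_j,u-\omega(u)\rangle\,x_j\in X.$$

By construction $P_{E_j}\omega_j(u)=P_{E_j}u$. The coefficient of $x_j$ converges in $\mu$-probability to $\langle\psi,u-\omega(u)\rangle$, so $\|\omega_j-\omega\|_X\to0$ in $\mu$-probability. The set

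$$O=\{u\in H_1:\|\omega(u)-u_*\|_X<\epsilon,\ \langle\psi,u\rangle>L+3\}$$

is open and contains $u_*+t\psi$ for large $t$. Hence $\mu(O)>0$.

Consider the model with operator $G_j=GT_0P_{E_j}$. Draw $\xi$ from $\mu$, generate $y$ from $\xi$, and draw $\xi'$ from the posterior. Then $(\xi,y)$ and $(\xi',y)$ have the same law. The range of $G_j^*$ is $E_j$, so $\psi_j=G_j^*b_j$ for some $b_j$. Both $\langle y,b_j\rangle-\langle\psi_j,\xi\rangle$ and $\langle y,b_j\rangle-\langle\psi_j,\xi'\rangle$ have law $N(0,\|b_j\|^2/n)$. Therefore $\langle\psi_j,\xi-\xi'\rangle\to0$ in probability as $n\to\infty$.

In this model put $\Delta_{j,n}(u)=\mathbb E_u\mu_n^y\{u':|\langle\psi,u'-u\rangle|>3\}$. Since $\psi=\psi_j-\theta_j$, and both $\xi$ and $\xi'$ have law $\mu$,

$$\limsup_n\int\Delta_{j,n}\,d\mu=\limsup_n\mathbb P\big(|\langle\psi,\xi-\xi'\rangle|>3\big)\le2\mu\{|\langle\theta_j,\cdot\rangle|>1\}.$$

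The right side tends to zero with $j$. By Markov's inequality we can choose $j$, and then $n\ge L$, such that

$$\mu\{\Delta_{j,n}\ge1/L\}+\mu\{\|\omega_j-\omega\|_X\ge\epsilon\}<\mu(O).$$

Take $u\in O$ outside both sets on the left, and let $u_0=\omega_j(u)$. Then $\|u_0-u_*\|_X<2\epsilon$ and $G_ju_0=G_ju$, so the data have the same law under $u_0$ and $u$. The expected posterior mass of $\{\langle\psi,\cdot\rangle>L\}$ therefore exceeds $1-1/L$. Thus $G_j$ is $L$-bad at $u_0$, and Claim 3.3 with $E=E_j$ finishes the proof. □

*Proof of Theorem 3.5.* Suppose $X\subset\operatorname{ran}R$ with $R$ Hilbert–Schmidt. Then $RR^*$ is trace class and injective. The prior $N(0,RR^*)$ satisfies Assumptions 2.2 and 3.1 in the eigenbasis of $RR^*$, with $\mathcal D_\mu=\operatorname{ran}(RR^*)^{1/2}=\operatorname{ran}R$. So (b) implies (c) by Theorem 3.2 (i). Clearly (c) implies (a).

A prior as in (a) has full support, because $X$ is dense and the posterior is absolutely continuous with respect to the prior. It therefore remains to prove the last assertion.

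Assume that (b) fails and that $\mu$ has full support. Let $\{x_i\}$ be dense in $X$, let $X_0$ be its span, and put $\mu'=\mu+\sum_i2^{-i}\delta_{x_i}$. As in the proof of Sazonov's theorem [17], consider the trace class operator $\Gamma\ge0$ defined by

$$\langle\Gamma\theta,\theta\rangle=\int\frac{\langle\theta,u\rangle^2}{1+\|u\|^2}\,d\mu'(u).$$

Suppose that $\|\theta\|_{X^*}\le c\|\Gamma^{1/2}\theta\|$ for some $c$ and all $\theta$. Then for each $x\in X$ the functional $\Gamma^{1/2}\theta\mapsto\langle\theta,x\rangle$ is bounded, and the Riesz theorem gives $x\in\operatorname{ran}\Gamma^{1/2}$. This contradicts the failure of (b).

Hence there are $\theta_j$ with $\|\theta_j\|_{X^*}\to\infty$ and $\langle\Gamma\theta_j,\theta_j\rangle\to0$. The second property makes $\langle\theta_j,\cdot\rangle$ tend to zero in $\mu$-probability and at each $x_i$. Claim 3.6 and Baire's theorem conclude the proof. □

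**Remark 3.7.** If $X$ is a Hilbert space, the closed graph theorem shows that (b) holds exactly when the embedding is Hilbert–Schmidt. For $H^s(\mathbb T^d)\subset L^2(\mathbb T^d)$ this means $s>d/2$. In particular, no prior is consistent on all of $H_1$ in every basis.

Randomly truncated series priors, such as the sieve priors of [15], fail at any smoothness. Suppose $\mu$ has full support and is carried by $X_0=\operatorname{span}\{\varphi_k\}$. Then Claim 3.6 applies, with $\theta_j=j\|\varphi_j\|_X\varphi_j$, to every $X$ that contains $X_0$ densely. This includes spaces of exponentially decaying coefficients.

## 4. Examples: rates for nonconjugate priors

Let Assumption 2.2 hold with $\mathbb E\xi_1^2=1$. The covariance $C$ of the prior, given by $C\varphi_k=\sigma_k^2\varphi_k$, is then trace class. Let $R$ be a nonzero bounded operator from $H_1$ to a Hilbert space, and put

$$C_n=C^{1/2}\big(\mathrm{Id}+nC^{1/2}G^*GC^{1/2}\big)^{-1}C^{1/2},\qquad\epsilon_n^2=\operatorname{tr}(RC_nR^*).$$

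Thus $\epsilon_n$ is the posterior spread of $Ru$ under the Gaussian prior $N(0,C)$.

**Theorem 4.1.** *For every bounded $G$, every $n$, every $u_0$ and every $M>0$,*

$$\mathbb E_{u_0}\mu_n^y\{\|R(u-u_0)\|>M\epsilon_n\}\le35\,e^{I(u_0)}/M.$$

*If Assumption 3.1 holds with $p=2$, there is a constant $c$, depending only on $f$, such that almost surely*

$$\sup_{b\in H_1}\mu_n^y\{\|R(u-b)\|\le\eta\,\epsilon_n\}\le c\,\eta\qquad\text{for all }\eta>0.$$

*Proof.* Take $\Lambda=CG^*(GCG^*+n^{-1}\mathrm{Id})^{-1}$. The covariance of the error in (2) depends only on the first two moments of $\xi$, so it equals $C_n$, as in the Gaussian case. Lemma 2.3 with $h=u_0$, $|\cdot|=\|R\cdot\|$ and $r=M\epsilon_n/7$, followed by Chebyshev's inequality, gives the first bound.

Now let $p=2$. The ratio $V(x)/x^2$ is nonincreasing on $(0,\infty)$, by concavity of $\chi$. So $V(x)\le\lambda x^2/2$ for some $\lambda\ge1$ and all $x$. By (4), the continuous function $\lambda x^2/2-V(x)$ is midpoint convex, hence convex.

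In finite dimensions, the posterior law of $u-b$ therefore has a log-convex density with respect to $\gamma=N(0,C_n/\lambda)$. Hargé's inequality, with $K$ the indicator of $\{\|Rx\|\le t\}$, bounds the posterior mass of $\{\|R(u-b)\|\le t\}$ by

$$\gamma\{\|Rx\|\le t\}\le\sqrt e\int e^{-\|Rx\|^2/2t^2}d\gamma=\sqrt e\,\det\Big(\mathrm{Id}+\frac{RC_nR^*}{\lambda t^2}\Big)^{-1/2}\le\frac{\sqrt{e\lambda}\;t}{\epsilon_n}.$$

In infinite dimensions, apply this to $RP_d(u-b)$ under the approximations (8), with some $t'>t$. The corresponding values of $\epsilon_n$ converge, because $P_dC^{1/2}\to C^{1/2}$ and $A_dC^{1/2}\to AC^{1/2}$ in Hilbert–Schmidt norm. By Lemma 2.1, the posteriors converge almost surely in total variation along a subsequence. Fatou's lemma and $t'\downarrow t$ give the bound for all $b$ and $t$ at once. □

For Student priors with more than two degrees of freedom, $\epsilon_n$ is therefore the exact rate at every truth in $\mathcal D_\mu$, for every operator and in every basis.

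**Example 4.2** (Linear functionals). Let $p=2$ and $R=\langle\theta,\cdot\rangle$. The points $u_\pm=\pm C_n\theta/\epsilon_n$ satisfy

$$\|C^{-1/2}u_\pm\|^2+n\|Gu_\pm\|^2=1,\qquad\langle\theta,u_\pm\rangle=\pm\epsilon_n .$$

By the two point lower bound, no estimator of $\langle\theta,u\rangle$ improves on the order $\epsilon_n$ uniformly over $\{\|C^{-1/2}u\|\le1\}$. On that set $I\le\lambda/2$. So one Student prior attains the minimax rate there for all functionals and all operators, with constants that depend on neither.

**Example 4.3** (Mildly and severely ill-posed problems). Let $R=\mathrm{Id}$ and $\sigma_j\asymp j^{-1/2-\delta}$, and let $G^*G$ have eigenpairs $\{e_i,\rho_i^2\}$. Assume only that $\sum_ii^{2s}\langle\varphi_j,e_i\rangle^2\lesssim j^{2s}$ for some $s>\delta$. This holds for convolutions on the circle and periodised Daubechies wavelets of Sobolev regularity greater than $\delta$.

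Since $\epsilon_n^2$ is the smallest Bayes risk of a linear estimator, comparison with spectral cut-off at level $k$ gives

$$\epsilon_n^2\lesssim\sum_j\sigma_j^2\min\{1,(j/k)^{2s}\}+\frac1n\sum_{i\le k}\rho_i^{-2}\lesssim k^{-2\delta}+\frac1n\sum_{i\le k}\rho_i^{-2}.$$

At every truth with $I(u_0)<\infty$, the posterior thus contracts at rate $n^{-\delta/(1+2\alpha+2\delta)}$ if $\rho_i\gtrsim i^{-\alpha}$, and at rate $(\log n)^{-\delta/b}$ if $\rho_i\gtrsim e^{-ci^b}$. This holds for every $\delta>0$, and the closeness condition of [14] is not required.

**Example 4.4** (Rougher truths in a good basis). Taking $h\ne u_0$ in Lemma 2.3 gives rates outside $\mathcal D_\mu$ when the basis is suitable. Let the prior be Gaussian, with $C$ comparable as a quadratic form to $\sum_ii^{-1-2\delta}e_i\otimes e_i$. Let $\rho_i\asymp i^{-\alpha}$, and suppose that $\sum_ii^{2s}\langle u_0,e_i\rangle^2<\infty$ for some $0<s\le\delta$.

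Take $k\asymp n^{1/(1+2\alpha+2\delta)}$, let $h$ be the projection of $u_0$ onto $\operatorname{span}\{e_1,\dots,e_k\}$, and let $\Lambda$ be spectral cut-off at level $k$. Then $\|u_0-h\|\lesssim k^{-s}$, and the exponent in (2) is $O(k^{1+2\delta-2s})$. The error in (2) is Gaussian, and its covariance has trace $O(k^{-2\delta})$ and norm $O(k^{-1-2\delta})$. For large $M$, its norm exceeds $Mk^{-s}$ with probability at most $\exp(-cM^2k^{1+2\delta-2s})$. We recover the known rate $n^{-s/(1+2\alpha+2\delta)}$ (cf. [9, 12, 14]), which is minimax when $s=\delta$.
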